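# Quantitative Equivalence of Insertion/Deletion Correcting Codes for $d$-dimensional Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stylianou et al. proved that a code of $q$-ary $d$-dimensional arrays corrects $\mathbf t=(t_1,\dots,t_d)$ hyperplane deletions exactly when it corrects $\mathbf t$ hyperplane insertions. We strengthen this equivalence to an inequality between intersections of error balls. Suppose that the $\mathbf t$-deletion balls of two $n_1\times\dots\times n_d$ arrays, with $t_i<n_i$, share $m\ge1$ elements. Then their $\mathbf t$-insertion balls share at least $q^{\Phi}\big(1+(m-1)(1-1/q)^{\sigma}\big)$ elements, where $\Phi=\prod_i(n_i+t_i)+\prod_i(n_i-t_i)-2\prod_i n_i$ and $\sigma\le\Phi$ depends only on $\mathbf t$. For fixed $\mathbf t$ and large $n\times\dots\times n$ arrays with $d\ge2$, the bound is attained with $m=1$. If moreover $d\ge3$ and at least two $t_i$ are nonzero, we obtain the asymptotically optimal bound $(1-o(1))\,q^{\Phi}m$. In particular, a code corrects $\mathbf t$ deletions if and only if its codewords can be recovered from any $q^\Phi$ distinct outputs of the $\mathbf t$-insertion channel. For large $n\times\dots\times n$ arrays with $d\geq 2$, we also determine all implications between fixed sets of mixed insertion/deletion types.

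## I. Introduction

Insertions and deletions model the loss of synchronization in media such as DNA-based storage and racetrack memories. Levenshtein [1] proved that the two kinds of errors are corrected by the same codes; see also [2]. When several distinct reads of a codeword are available [3], the relevant quantity is the size of the intersection of two error balls. For vectors, the equivalence has a counting version: two insertion balls share at least as many elements as the corresponding deletion balls. Alon et al. [4] proved this for the smallest radius at which the balls meet. Sun and Ge [5] proved it for every radius; see also Lin [6].

For two-dimensional arrays, the equivalence of row/column insertions and deletions was established by Bitar et al. [7] and Welter et al. [8]. Stylianou et al. [9, Theorem 4] extended it to hyperplane errors in every dimension. They also treated mixtures of insertions and deletions with a prescribed number of errors on each axis [9, Lemma 3]. Sun and Ge [10] added a version for bursts of rows and columns. All of these equivalences concern only whether an intersection is empty. To our knowledge, no counting version was known for errors on more than one axis.

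In this work we prove such a version for all dimensions and alphabets. Let $t_i<n_i$, and let the $\mathbf t$-deletion balls of two arrays share $m\geq1$ elements. Theorem 2 shows that their $\mathbf t$-insertion balls share at least
$$q^\Phi+(m-1)(q-1)^\sigma q^{\Phi-\sigma}\ \ge\ m$$
elements, with $\Phi$ and $\sigma$ defined in (1) and (2). For vectors $\Phi=\sigma=0$, and this is the inequality of [5]. For arrays the gain can be exponential in the side length. For example, for $n\times n\times n$ arrays and $\mathbf t=(1,1,1)$, the result of [9] provides one common element, whereas Theorem 2 provides at least $(1-1/q)^6q^{6n}m$.

Section IV shows that, for fixed $\mathbf t$ and large $n\times\dots\times n$ arrays with $d\ge 2$, the factor multiplying $m$ cannot exceed $q^\Phi$. It also shows that the optimal factor is $(1-o(1))q^\Phi$ when $d\ge3$ and at least two axes are affected. Section V draws the consequences for codes with several reads. Section VI treats arbitrary sets of mixed error types. We do not determine the exact optimal factor for $d=2$.

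The proof in [5] uses the leftmost occurrence of a subsequence. A subarray need not have a leftmost occurrence, because the admissible rows depend on the chosen columns. We instead write the intersection of two insertion balls as a union of subcubes and bound its size by a dimension argument. The idea of counting a set through the subcubes it contains comes from the reverse Sauer inequality [11], and the use of monomials comes from algebraic treatments of shattering [12], [13].

## II. Notation and Preliminaries

Let $q\ge2$, $\Sigma_q=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. For $\mathbf n=(n_1,\dots,n_d)$, the elements of $[\mathbf n]=\prod_i[n_i]$ are called *cells*. An array of size $\mathbf n$ is a map $[\mathbf n]\to\Sigma_q$, and $\Sigma_q^{\mathbf n}$ is the set of these arrays. Vectors of error counts have nonnegative integer entries and are compared coordinatewise. We write $|\mathbf t|=\sum_i t_i$ and $\mathbf 1=(1,\dots,1)$. **Throughout, $t_i<n_i$ for all $i$.** Axis $i$ is *active* if $t_i>0$.

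A *box* is a product $A=\prod_iA_i$ of index sets, which need not be intervals. Its size is $(|A_1|,\dots,|A_d|)$. The subarray $\mathbf Z|_A$ is the restriction of $\mathbf Z$ to $A$, with each index replaced by its rank in $A_i$. The deletion ball $\mathbb D_{\mathbf t}(\mathbf X)$ of $\mathbf X\in\Sigma_q^{\mathbf n}$ consists of its subarrays of size $\mathbf n-\mathbf t$. The insertion ball $\mathbb I_{\mathbf t}(\mathbf X)$ consists of the arrays of size $\mathbf n+\mathbf t$ that have $\mathbf X$ as a subarray. We abbreviate
$$\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)=\mathbb D_{\mathbf t}(\mathbf X)\cap\mathbb D_{\mathbf t}(\mathbf Y),\qquad \mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)=\mathbb I_{\mathbf t}(\mathbf X)\cap\mathbb I_{\mathbf t}(\mathbf Y).$$

A code $\mathcal C\subseteq\Sigma_q^{\mathbf n}$ is an *$N$-read code for $\mathbf t$-deletions* if $|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|<N$ for all distinct $\mathbf X,\mathbf Y\in\mathcal C$. For $N=1$ we say that it *corrects* $\mathbf t$-deletions. The definitions for insertions are analogous.

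For $\mathbf s\le\mathbf t$, put
$$f(\mathbf s)=\prod_i(n_i+t_i)+\prod_i(n_i-s_i)-2\prod_i n_i,\qquad \Phi=\Phi(\mathbf n,\mathbf t)=f(\mathbf t).\tag{1}$$
Thus $\Phi=2t_1t_2$ for $d=2$, and $\Phi=2n(t_1t_2+t_1t_3+t_2t_3)$ for $n\times n\times n$ arrays. If there are $k$ active axes, put
$$\sigma=\sigma(\mathbf t)=\begin{cases}0,&k\le1,\\ 2(|\mathbf t|-1),&k=2,\\ (2^k-2)\prod_{i:\,t_i>0}t_i,&k\ge3.\end{cases}\tag{2}$$

We use the following result when only one axis is active.

**Theorem 1** ([5, Theorem 1]). *For all vectors $\mathbf x,\mathbf y\in\Sigma_q^n$ and $t\le n$, we have $|\mathbb D_t(\mathbf x,\mathbf y)|\le|\mathbb I_t(\mathbf x,\mathbf y)|$.*

The next claim is the standard merging of two sequences along a common subsequence, carried out on every axis.

**Claim 1.** *Let arrays $\mathbf U,\mathbf V$ of sizes $\mathbf u,\mathbf v$ have a common subarray $\mathbf D$ of size $\mathbf w$. Then there are an array $\mathbf Z$ of size $\mathbf u+\mathbf v-\mathbf w$ and boxes $A,B$ with $\mathbf Z|_A=\mathbf U$, $\mathbf Z|_B=\mathbf V$ and $\mathbf Z|_{A\cap B}=\mathbf D$.*

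*Proof.* Write $\mathbf D=\mathbf U|_E=\mathbf V|_{E'}$. On axis $i$, take disjoint copies of $[u_i]$ and $[v_i]$, and identify the $r$-th element of $E_i$ with the $r$-th element of $E_i'$ for every $r$. In each gap determined by the identified elements, including the two end gaps, list the indices of $\mathbf U$ and then those of $\mathbf V$. This orders the $u_i+v_i-w_i$ elements consistently with both copies. Let $A_i,B_i$ be the images of the copies. The requirements $\mathbf Z|_A=\mathbf U$ and $\mathbf Z|_B=\mathbf V$ meet only on $A\cap B$, where both prescribe $\mathbf D$. Fill the other cells arbitrarily. ∎

A *placement* is an ordered pair $(A,B)$ of boxes of size $\mathbf n$ in $[\mathbf n+\mathbf t]$. Its *overlap* $M=A\cap B$ has size $\mathbf n-\mathbf s$ for some $\mathbf s\le\mathbf t$. Its *free set* $F=[\mathbf n+\mathbf t]\setminus(A\cup B)$ then has $f(\mathbf s)$ cells. Given $\mathbf X,\mathbf Y\in\Sigma_q^{\mathbf n}$, its *cube* is
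$$\mathcal Q(A,B)=\{\mathbf Z\in\Sigma_q^{\mathbf n+\mathbf t}:\ \mathbf Z|_A=\mathbf X,\ \mathbf Z|_B=\mathbf Y\}.$$
In a nonempty cube the entries outside $F$ are fixed and those in $F$ are arbitrary. We say that the cube *carries* the subarray that its members have on $M$.

**Lemma 1.** *The set $\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)$ is the union of all cubes. For $\mathbf s\le\mathbf t$, the nonempty cubes with overlap of size $\mathbf n-\mathbf s$ have $q^{f(\mathbf s)}$ elements each, and the arrays they carry are exactly the elements of $\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)$.*

*Proof.* To obtain a cube carrying $\mathbf D\in\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)$, apply Claim 1 and append $t_i-s_i$ arbitrary hyperplanes on each axis $i$. The other statements follow from the definitions. ∎

A placement is *tight* if $\mathbf s=\mathbf t$. In that case $[n_i+t_i]$ is partitioned into
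$$M_i=A_i\cap B_i,\qquad P_i=A_i\setminus B_i,\qquad R_i=B_i\setminus A_i,$$
with $|P_i|=|R_i|=t_i$. The free set consists of the $\Phi$ cells $c$ with $c_i\in P_i$ and $c_j\in R_j$ for some $i\ne j$.

## III. Quantitative Insertion/Deletion Equivalence

This section is devoted to the main result.

**Theorem 2.** *Let $\mathbf X,\mathbf Y\in\Sigma_q^{\mathbf n}$, let $t_i<n_i$ for all $i$, and put $m=|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|$ and $K=(1-1/q)^\sigma q^\Phi$. Then $\sigma\le\Phi$, so that $K\ge(q-1)^\Phi\ge1$. If $m=0$, then $\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)=\emptyset$. If $m\ge1$, then*
$$|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ \ge\ q^\Phi+(m-1)K.$$
*In particular, $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ge K\,|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|$.*

The proof uses two intermediate results. Claim 2 removes the inactive axes by the projection of [9, Claim 1]. Lemma 2 finds, in the free set of a tight placement, a set of only $\sigma$ cells that identifies the two boxes. We then attach polynomials to each common subarray and use these cells to prove that the polynomials are linearly independent. For $\mathbf t=(1,1)$, one step needs an extra argument, which is given in the Appendix.

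**Claim 2.** *It suffices to prove Theorem 2 when $d\ge2$ and all axes are active.*

*Proof.* The case $\mathbf t=\mathbf 0$ is trivial. Suppose that $d\geq 2$ and $t_j=0$. Regard each line parallel to axis $j$ as a symbol of an alphabet of size $q^{n_j}$. This removes axis $j$ and preserves the sizes of both intersections. It divides $\Phi$ by $n_j$, leaves $q^\Phi$ and $\sigma$ unchanged, and does not decrease $1-1/q$. Hence the statement for the projected arrays implies the original one. If a single axis remains after all such projections, then $\Phi=\sigma=0$, and the statement follows from Theorem 1 and Levenshtein's equivalence. ∎

Call two cells *adjacent* if they differ in exactly one coordinate.

**Lemma 2.** *Let $d\ge2$ and let all axes be active. One can assign to each tight placement $(A,B)$ a set $T\subseteq F$ of $\sigma$ cells, depending only on $\{A,B\}$, with the following properties.*

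1. *If $T$ lies in the free set of a tight placement $(A',B')$, then $\{A',B'\}=\{A,B\}$.*
2. *No cell of the overlap $M$ is adjacent to a cell of $F$.*
3. *If $\mathbf t\ne(1,1)$, every cell of $T$ is adjacent to another cell of $T$.*

*Proof.* A cell of $F$ has at least two coordinates outside the respective sets $M_i$. This gives property 2.

*Case $d=2$.* View cells as edges of a bipartite graph on the rows and columns. Then $F=(P_1\times R_2)\cup(R_1\times P_2)$ consists of two vertex-disjoint complete bipartite graphs, each with $t_1+t_2$ vertices. Let $T$ consist of a spanning tree of each, so that $|T|=2(t_1+t_2-1)$.

If $T$ lies in the free set $F'$ of $(A',B')$, each tree lies in one of the two components of $F'$. It has as many vertices as that component, so the vertex sets coincide. These vertex sets determine $\{A',B'\}$, which proves property 1. If $t_1+t_2\ge3$, every edge of either tree meets another edge of that tree, which proves property 3.

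*Case $d\ge3$.* Let
$$T=\prod_i(P_i\cup R_i)\setminus\Big(\prod_iP_i\cup\prod_iR_i\Big).$$
Then $T\subseteq F$ and $|T|=(2^d-2)\prod_it_i$.

Let $E$ be a box of size $\mathbf n$ that is disjoint from $T$. Since $E_i$ omits only $t_i$ indices, each set $E_i\cap(P_i\cup R_i)$ is nonempty. The product of these sets avoids $T$, so it lies in $\prod_iP_i$ or in $\prod_iR_i$. In the first case every $E_i$ omits exactly $R_i$, so $E=A$. In the second case $E=B$. Applying this to the two distinct boxes $A'$ and $B'$ gives property 1.

Finally, let $c\in T$, with $c_i\in P_i$ and $c_j\in R_j$. Changing a third coordinate $c_l$ within $P_l\cup R_l$ gives an adjacent cell of $T$. ∎

*Proof of Theorem 2.* By Claim 2 we may assume that $d\ge2$ and all axes are active. Lemma 2 gives $\sigma\le\Phi$. If $\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)\neq\emptyset$, Lemma 1 gives a common subarray of size at least $\mathbf n-\mathbf t$, and so $m\ge1$. Assume from now on that $m\ge1$.

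*Choosing the cubes.* For each of the $m$ common subarrays, choose one tight placement whose cube carries it. Let $\mathcal F$ be the family of free sets of the chosen placements. By property 1, a free set $F$ determines $\{A,B\}$, so we may write $T(F)$ and $M(F)$. Moreover,
$$T(F)\subseteq F'\ \Longrightarrow\ F=F'\qquad(F,F'\in\mathcal F).\tag{3}$$

Each $F\in\mathcal F$ therefore belongs either to one chosen placement or to two chosen placements $(A,B)$ and $(B,A)$. In the second case we call $F$ *double*. For $c\notin F$, let $z_c^F$ be the fixed entry of the first cube at $c$. If $F$ is double, let $\bar z_c^F$ be the fixed entry of the second cube. The two cubes carry different arrays, so
$$\Delta(F)=\{c\in M(F):z_c^F\ne\bar z_c^F\}\ne\emptyset .$$

*The polynomials.* Take a variable $y_c$ for each $c\in[\mathbf n+\mathbf t]$, and put
$$W=\operatorname{span}_{\mathbb R}\Big\{\prod_c(1+y_c)^{\mathbf Z(c)}:\ \mathbf Z\in\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)\Big\}.$$
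Then $\dim W\le|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|$. Let $h_F=\prod_{c\notin F}(1+y_c)^{z_c^F}$, and for double $F$ define $\bar h_F$ in the same way from $\bar z^F$. For $g\in\Sigma_q^F$, write $y^g=\prod_{c\in F}y_c^{g_c}$.

The power $y_c^{g_c}$ is a linear combination of the powers $(1+y_c)^e$ with $e\in\Sigma_q$, and a cube contains every filling of its free set. Hence $y^gh_F\in W$, and also $y^g\bar h_F\in W$ if $F$ is double.

Let $\Gamma(F)$ be the set of $g\in\Sigma_q^F$ with $g_c\ge1$ for all $c\in T(F)$. It has $(q-1)^\sigma q^{\Phi-\sigma}=K$ elements. Fix $F_0\in\mathcal F$ and consider the following members of $W$:

- $y^gh_{F_0}$, for all $g\in\Sigma_q^{F_0}$;
- $y^gh_F$, for $F\in\mathcal F\setminus\{F_0\}$ and $g\in\Gamma(F)$;
- $y^g(h_F-\bar h_F)$, for double $F\in\mathcal F$ and $g\in\Gamma(F)$.

This list has $q^\Phi+(m-1)K$ members. It remains to prove that they are linearly independent.

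*Independence.* The nonzero homogeneous part of lowest degree of $y^gh_F$ is $y^g$. That of $y^g(h_F-\bar h_F)$ is $y^g\ell_F$, where
$$\ell_F=\sum_{c\notin F}(z_c^F-\bar z_c^F)\,y_c\ne0 .$$
A nontrivial relation among the listed polynomials gives, in the lowest degree involved, a nontrivial relation among these parts. So suppose that
$$\sum_{F\in\mathcal F}p_F+\sum_{F\text{ double}}r_F\,\ell_F=0,\tag{4}$$
where $p_F$ and $r_F$ are linear combinations of the monomials $y^g$ allowed in the corresponding lines of the list. We must show that all $p_F$ and $r_F$ vanish.

Suppose that $r_F\ne0$. Take a monomial $y^g$ of $r_F$ and any $w\in\Delta(F)$. The polynomials $r_F$ and $\ell_F$ use disjoint sets of variables, so $y^gy_w$ occurs in $r_F\ell_F$. The set $H$ of cells whose variables divide this monomial satisfies
$$T(F)\cup\{w\}\subseteq H\subseteq F\cup\{w\}.$$
The monomial occurs in no $p_{F'}$. Indeed, $H\subseteq F'$ would force $F'=F$ by (3), whereas $w\notin F$. By (4), it must therefore occur in $r_{F'}\ell_{F'}$ for some double $F'\ne F$. In particular,
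$$r_{F'}\ne0\qquad\text{and}\qquad T(F')\subseteq H\subseteq F\cup\{w\}.\tag{5}$$

By (3), $T(F')\not\subseteq F$, so $w\in T(F')$. If $\mathbf t\ne(1,1)$, property 3 gives a cell of $T(F')$ adjacent to $w$. This cell lies in $F$ by (5). Since $w\in M(F)$, this contradicts property 2. For $\mathbf t=(1,1)$, the contradiction is derived in the Appendix. Hence all $r_F$ vanish.

For $F\ne F_0$, every monomial of $p_F$ involves all variables indexed by $T(F)$. By (3) it occurs in no other $p_{F'}$. Thus $p_F=0$ for $F\ne F_0$, and then (4) gives $p_{F_0}=0$. ∎

## IV. Optimality of the Equivalence

We now compare the factor $K$ with the best possible one. First, we show that the loss $(1-1/q)^\sigma$ disappears for large arrays of dimension at least three. For $d\geq 2$, let
$$\delta=\delta(\mathbf n)=\min_{i\ne j}\prod_{l\notin\{i,j\}}n_l,$$
where an empty product equals one.

**Theorem 3.** *Suppose that at least two axes are active. For $\mathbf X,\mathbf Y\in\Sigma_q^{\mathbf n}$ and $m=|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|$,*
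$$|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ \ge\ m\,q^\Phi\Big(1-\frac{m-1}{2q^{\delta}}\Big).\tag{6}$$
*Let $d$ be fixed, $\mathbf n=n\mathbf 1$ and $n\to\infty$. If $d\ge4$, or if $d=3$ and $\max_it_i=o(n)$, then the right-hand side is $(1-o(1))\,q^\Phi m$, uniformly in $q$, $\mathbf X$ and $\mathbf Y$.*

We prove a slightly more general statement, which is used again in Section VI.

**Lemma 3.** *Suppose that at least two axes are active. Take $m$ nonempty cubes of tight placements, possibly defined by different pairs of arrays in $\Sigma_q^{\mathbf n}$, that carry pairwise distinct arrays. Then the size of their union is at least the right-hand side of (6).*

*Proof.* Consider two of the cubes, with placements $(A,B)$, $(A',B')$ and free sets $F$, $F'$. If $\{A,B\}=\{A',B'\}$, they prescribe different arrays on the same overlap, so they are disjoint.

Otherwise, take $E\in\{A',B'\}\setminus\{A,B\}$. It is contained in neither $A$ nor $B$, so $E_i$ meets $P_i$ and $E_j$ meets $R_j$ for some $i,j$. We may assume that $i\ne j$. Indeed, if $i=j$, take an active axis $l\ne i$. Since $|E_l|>|M_l|$, the set $E_l$ meets $P_l$ or $R_l$, so $l$ can replace one of $i,j$.

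Fix an index in $E_i\cap P_i$ and an index in $E_j\cap R_j$. At least $\delta$ cells of $E$ have these two coordinates, and all of them lie in $F\setminus F'$. The two cubes therefore share at most $q^{|F\cap F'|}\le q^{\Phi-\delta}$ elements. Hence the union of all $m$ cubes has at least $mq^\Phi-\binom m2q^{\Phi-\delta}$ elements. ∎

*Proof of Theorem 3.* Inequality (6) follows from Lemmas 1 and 3. For $\mathbf n=n\mathbf 1$ we have $\delta=n^{d-2}$ and $m\le\prod_i\binom n{t_i}$. This product is at most $2^{dn}$, and it is $2^{o(n)}$ when $\max_it_i=o(n)$. In both stated cases $mq^{-\delta}\to0$. ∎

Next, we show that the factor cannot exceed $q^\Phi$. For $d\ge2$ and an integer $0\le\tau<\min_in_i$, consider the condition
$$\prod_i\binom{n_i}{\tau}^2<q^{\eta},\qquad\text{where }\eta=\min_i\prod_{l\ne i}(n_l-\tau).\tag{7}$$
For fixed $d$, $\mathbf n=n\mathbf 1$ and large $n$, it holds for every $q$ if $d=2$ and $\tau=o(n)$, or if $d\ge3$ and $\tau\le n/2$.

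**Theorem 4.** *Let $d\ge2$, assume (7), and let $\mathbf t\le\tau\mathbf 1$. There are $\mathbf X,\mathbf Y\in\Sigma_q^{\mathbf n}$ such that*

1. *for every $\mathbf s\le\tau\mathbf 1$, we have $\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)\ne\emptyset$ if and only if $\mathbf s\ge\mathbf t$;*
2. *$|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|=1$ and $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|=q^\Phi$.*

*Proof.* Choose $\mathbf Z\in\Sigma_q^{\mathbf n+\mathbf t}$ uniformly at random. For $c\in[\mathbf n]$, put $\mathbf X(c)=\mathbf Z(c)$ and $\mathbf Y(c)=\mathbf Z(c+\mathbf t)$.

Let $E,E'\subseteq[\mathbf n]$ be boxes of size $\mathbf n-\tau\mathbf 1$ with $E\ne E'+\mathbf t$. For some axis $i$, there are $e\in E_i$ and $e'\in E_i'$ of equal rank with $e\ne e'+t_i$. The equality $\mathbf X|_E=\mathbf Y|_{E'}$ then requires $\mathbf Z$ to agree on at least $\eta$ disjoint pairs of cells, each pair having $i$-th coordinates $e$ and $e'+t_i$. Its probability is at most $q^{-\eta}$. By (7) and the union bound, we can fix $\mathbf Z$ so that
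$$\mathbf X|_E=\mathbf Y|_{E'}\ \Longrightarrow\ E=E'+\mathbf t\tag{8}$$
for all boxes of size $\mathbf n-\tau\mathbf 1$. Then (8) also holds for larger boxes, since any pair of indices of equal rank is retained in some pair of corresponding sub-boxes of size $\mathbf n-\tau\mathbf 1$.

If $E=E'+\mathbf t$, then $E_i\subseteq\{t_i+1,\dots,n_i\}$ and $E'_i\subseteq[n_i-t_i]$. These full index sets do give a common subarray. This proves part 1 and $|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|=1$.

It also shows that every placement $(A,B)$ with a nonempty cube is tight, and that $M_i$ consists of the last $n_i-t_i$ elements of $A_i$ and of the first $n_i-t_i$ elements of $B_i$. Hence $A=[\mathbf n]$ and $B=[\mathbf n]+\mathbf t$. There is exactly one nonempty cube, and it has $q^\Phi$ elements. ∎

One might expect the inequality $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ge q^\Phi|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|$ to hold without any loss. The following example shows that it does not.

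**Counterexample 1.** Let $q\ge9$, $\mathbf n=(4,4)$ and $\mathbf t=(1,1)$, so that $\Phi=2$. Define $\mathbf Z(a,b)=b-a+4$ on $[5]^2$, and put
$$A=\{1,2,3,4\}^2,\qquad A'=\{2,3,4,5\}^2,\qquad B=\{1,2,4,5\}^2 .$$
Let $\mathbf X=\mathbf Z|_A=\mathbf Z|_{A'}$ and $\mathbf Y=\mathbf Z|_B$. The corner entries $0$ and $8$ of $\mathbf Y$ do not occur in $\mathbf X$. A common subarray of size at least $(3,3)$ must therefore omit the first row and column of $\mathbf Y$, or its last row and column.

The two resulting arrays are $\mathbf X|_{\{1,3,4\}^2}$ and $\mathbf X|_{\{1,2,4\}^2}$. They are distinct, and each occurs only once in $\mathbf X$. Thus the only nonempty cubes are $\mathcal Q(A',B)$ and $\mathcal Q(A,B)$. Both contain $\mathbf Z$, and their free sets are disjoint. Hence $|\mathbb D_{\mathbf t}(\mathbf X,\mathbf Y)|=2$ and $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|=2q^2-1$.

## V. Equivalence of Codes with Several Reads

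We now translate the bounds into statements about codes. The case $N=1$ of part 1 below is [9, Theorem 4]. Part 2 extends the corresponding result of [5] from vectors to arrays.

**Corollary 1.** *Let $\mathcal C\subseteq\Sigma_q^{\mathbf n}$.*

1. *For every $1\le N\le q^\Phi$, the code $\mathcal C$ corrects $\mathbf t$-deletions if and only if it is an $N$-read code for $\mathbf t$-insertions.*
2. *Let $N\ge1$ and $1\le N'\le q^\Phi+(N-1)K$; in particular, $N'=N$ is allowed. If $\mathcal C$ is an $N'$-read code for $\mathbf t$-insertions, then it is an $N$-read code for $\mathbf t$-deletions.*

*If $d\ge2$, (7) holds and $\mathbf 0\neq\mathbf t\le\tau\mathbf 1$, then the equivalence in part 1 fails for some code when $N=q^\Phi+1$.*

*Proof.* Apply Theorem 2 to each pair of distinct codewords. For the last statement, take the two arrays of Theorem 4. They are distinct by part 1 of that theorem with $\mathbf s=\mathbf 0$. ∎

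Beyond $q^\Phi$ reads there is still an exact equivalence, except when $N$ lies in certain intervals. Let $\Lambda=\prod_i\binom{n_i+t_i}{t_i}^2$ be the number of placements. For fixed $\mathbf t$, it is polynomial in the side lengths.

**Theorem 5.** *Suppose that $N\geq1$ lies in none of the intervals $\big(q^{f(\mathbf s)},\Lambda q^{f(\mathbf s)}\big]$ with $\mathbf s\le\mathbf t$. Then $\mathcal C\subseteq\Sigma_q^{\mathbf n}$ is an $N$-read code for $\mathbf t$-insertions if and only if it corrects $\mathbf s$-deletions for every $\mathbf s\le\mathbf t$ with $q^{f(\mathbf s)}\ge N$.*

*Proof.* If $\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)\ne\emptyset$ and $q^{f(\mathbf s)}\ge N$, Lemma 1 gives $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ge N$. Conversely, suppose that $|\mathbb I_{\mathbf t}(\mathbf X,\mathbf Y)|\ge N$. Some cube has at least $N/\Lambda$ elements. Thus, for some $\mathbf s\le \mathbf t$, we have $\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)\ne\emptyset$ and $N\le\Lambda q^{f(\mathbf s)}$. The assumption on $N$ gives $N\le q^{f(\mathbf s)}$. ∎

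## VI. Insdel Equivalence

We finally allow insertions and deletions to occur together. Fix $\tau<\min_in_i$. A *type* is a pair $(\mathbf a,\mathbf b)$ with $\mathbf a+\mathbf b\le\tau\mathbf 1$. Let $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ be the set of arrays obtained from $\mathbf X$ by $a_i$ insertions and $b_i$ deletions on each axis $i$, in any order.

At least $n_i-b_i$ original hyperplanes survive on axis $i$, and one may also perform all deletions first. Hence $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ consists exactly of the arrays of size $\mathbf n+\mathbf a-\mathbf b$ that share a subarray of size $\mathbf n-\mathbf b$ with $\mathbf X$.

For a nonempty set $\mathcal E$ of types, a code *corrects $\mathcal E$* if the sets $\bigcup_{(\mathbf a,\mathbf b)\in\mathcal E}\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ are disjoint for distinct codewords $\mathbf X$. Define
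$$S(\mathcal E)=\{\mathbf s:\ \mathbf s\le\mathbf a+\mathbf b'\text{ for some }(\mathbf a,\mathbf b),(\mathbf a',\mathbf b')\in\mathcal E\text{ with }\mathbf a-\mathbf b=\mathbf a'-\mathbf b'\}.$$
For two such types,
$$2(\mathbf a+\mathbf b')=(\mathbf a+\mathbf b)+(\mathbf a'+\mathbf b'),\tag{9}$$
so every element of $S(\mathcal E)$ is at most $\tau\mathbf 1$.

**Theorem 6.** *Let $\mathcal E,\mathcal E'$ be nonempty sets of types.*

1. *A code $\mathcal C\subseteq\Sigma_q^{\mathbf n}$ corrects $\mathcal E$ if and only if it corrects $\mathbf s$-deletions for every $\mathbf s\in S(\mathcal E)$.*
2. *Let $d\ge2$ and assume (7). Every code that corrects $\mathcal E$ also corrects $\mathcal E'$ if and only if $S(\mathcal E')\subseteq S(\mathcal E)$.*

*Proof.* By comparing sizes, $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)$ and $\mathbb{ID}_{\mathbf a',\mathbf b'}(\mathbf Y)$ can meet only if $\mathbf a-\mathbf b=\mathbf a'-\mathbf b'$. Assume this, and put $\mathbf s=\mathbf a+\mathbf b'=\mathbf a'+\mathbf b$.

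A common element contains a subarray of $\mathbf X$ on a box of size $\mathbf n-\mathbf b$, and a subarray of $\mathbf Y$ on a box of size $\mathbf n-\mathbf b'$. The intersection of the two boxes has size at least
$$(\mathbf n-\mathbf b)+(\mathbf n-\mathbf b')-(\mathbf n+\mathbf a-\mathbf b)=\mathbf n-\mathbf s,$$
so $\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)\ne\emptyset$.

Conversely, let $\mathbf D\in\mathbb D_{\mathbf s}(\mathbf X,\mathbf Y)$. Since $\mathbf b,\mathbf b'\le\mathbf s$, there are $\mathbf X'\in\mathbb D_{\mathbf b}(\mathbf X)$ and $\mathbf Y'\in\mathbb D_{\mathbf b'}(\mathbf Y)$ that contain $\mathbf D$. Claim 1 merges them into an array of size $\mathbf n+\mathbf a-\mathbf b$, which lies in both balls. A code correcting $\mathbf s$-deletions also corrects $\mathbf s'$-deletions for $\mathbf s'\le\mathbf s$, so part 1 follows.

In part 2, the inclusion is sufficient by part 1. Suppose that $\mathbf t\in S(\mathcal E')\setminus S(\mathcal E)$. Then $\mathbf t\ne\mathbf 0$, and $S(\mathcal E)$ contains no $\mathbf s\ge\mathbf t$. The two distinct arrays that Theorem 4 gives for $\mathbf t$ form a code that corrects $\mathcal E$ but not $\mathcal E'$. ∎

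Taking all types with $\mathbf a+\mathbf b=\mathbf t$ recovers [9, Lemma 3]. The distribution of the errors over the axes may also be left to the channel.

**Corollary 2.** *Let $t<\min_in_i$. A code corrects every combination of at most $t$ hyperplane insertions and deletions if and only if it corrects every combination of at most $t$ hyperplane deletions.*

*Proof.* Take $\tau=t$. By (9), both sets of types have $S(\mathcal E)=\{\mathbf s:|\mathbf s|\le t\}$. ∎

The insdel equivalence has a counting version as well.

**Theorem 7.** *Let $(\mathbf a,\mathbf b)$ be a type, let $\mathbf X,\mathbf Y\in\Sigma_q^{\mathbf n}$, and suppose that $m=|\mathbb D_{\mathbf a+\mathbf b}(\mathbf X,\mathbf Y)|\ge1$. Put $\Phi'=\Phi(\mathbf n-\mathbf b,\mathbf a)$. Then $\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf X)\cap\mathbb{ID}_{\mathbf a,\mathbf b}(\mathbf Y)$ has at least $q^{\Phi'}$ elements. If $\mathbf a$ has at least two nonzero entries, it has at least*
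$$m\,q^{\Phi'}\Big(1-\frac{m-1}{2q^{\delta(\mathbf n-\mathbf b)}}\Big)$$
*elements.*

*Proof.* For each $\mathbf D\in\mathbb D_{\mathbf a+\mathbf b}(\mathbf X,\mathbf Y)$, choose $\mathbf X'\in\mathbb D_{\mathbf b}(\mathbf X)$ and $\mathbf Y'\in\mathbb D_{\mathbf b}(\mathbf Y)$ that contain $\mathbf D$. Apply Lemma 1 to $\mathbf X',\mathbf Y'$, with $(\mathbf n-\mathbf b,\mathbf a)$ in place of $(\mathbf n,\mathbf t)$. It gives a tight placement whose cube carries $\mathbf D$. This cube has $q^{\Phi'}$ elements and lies in both insdel balls. The second bound follows by applying Lemma 3 to these $m$ cubes. ∎

## Appendix

We complete the proof of Theorem 2 by showing that, for $d=2$ and $\mathbf t=(1,1)$, all $r_F$ in (4) vanish. Here each free set $F=T(F)$ consists of two cells in different rows and columns. The overlap $M(F)$ consists of the cells that share neither a row nor a column with a cell of $F$.

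**Claim 3.** *Let $F$ be double, with rows $i<i'$ and columns $j<j'$, and let $(a,b)\in\Delta(F)$.*

1. *We have $i<a<i'$ or $j<b<j'$.*
2. *If $b\notin[j,j']$, then $(e,b)\in\Delta(F)$ for all $i<e<i'$. The same holds with rows and columns exchanged.*

*Proof.* Let $(A,B)$ and $(B,A)$ be the two placements. One cube has $\mathbf X$ on $A$ and the other has $\mathbf X$ on $B$. If $a\notin[i,i']$ and $b\notin[j,j']$, the cell $(a,b)$ has the same ranks in $A$ and in $B$. The cubes then agree there. This proves part 1.

If $b\notin[j,j']$, column $b$ has the same rank in $A$ and in $B$. Let $x$ and $x'$ be the columns of $\mathbf X$ and $\mathbf Y$ with this rank. A row $e$ with $i<e<i'$ has rank $e$ in one box and rank $e-1$ in the other. Since both cubes are nonempty,
$$x_e=x'_{e-1}\quad\text{and}\quad x_{e-1}=x'_e\qquad(i<e<i').$$
Consequently $x_{e+1}=x_{e-1}$ for $i<e<i'-1$. The entries of the two cubes at $(e,b)$ are $x_{e-1}$ and $x_e$. They therefore differ either for all $i<e<i'$ or for none. This proves part 2. ∎

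Let $\mathcal G$ be the family of double sets $F$ with $r_F\ne0$, and suppose that it is nonempty. Take any $F\in\mathcal G$ and any $w\in\Delta(F)$. The three cells of $H=F\cup\{w\}$ lie in distinct rows and distinct columns.

By the argument leading to (5), a monomial involving exactly the variables indexed by $H$ occurs in $r_{F'}\ell_{F'}$ for some $F'\in\mathcal G$ with $F'\ne F$ and $F'\subseteq H$. Let $w'$ be the cell of $H\setminus F'$. Its variable occurs in $\ell_{F'}$, and $w'\in M(F')$. Hence $w'\in\Delta(F')$, and $w'\ne w$.

Let $\rho$ be the cell of $H$ in the middle row, and let $\kappa$ be the cell in the middle column. By part 1 of Claim 3, both $w$ and $w'$ belong to $\{\rho,\kappa\}$. Thus $\rho\ne\kappa$. Writing $u$ for the third cell of $H$, we obtain
$$\{u,\kappa\},\{u,\rho\}\in\mathcal G,\qquad\rho\in\Delta(\{u,\kappa\}),\qquad\kappa\in\Delta(\{u,\rho\}).\tag{10}$$
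This conclusion holds for every choice of $F\in\mathcal G$ and $w\in\Delta(F)$.

Fix one such choice. After reversing the order of the rows or columns in all arrays if necessary, we have
$$u=(i,j),\qquad\rho=(a,j'),\qquad\kappa=(i',b),\qquad i<a<i',\quad j<b<j'.$$
By part 2 of Claim 3, $\rho_1=(i+1,j')$ lies in $\Delta(\{u,\kappa\})$. Applying (10) to the triple $\{u,\rho_1,\kappa\}$ gives $\{u,\rho_1\}\in\mathcal G$ and $\kappa\in\Delta(\{u,\rho_1\})$. By part 2 again, $\kappa_1=(i',j+1)$ lies in $\Delta(\{u,\rho_1\})$. Applying (10) to $\{u,\rho_1,\kappa_1\}$ gives $\{u,\kappa_1\}\in\mathcal G$.

Both $\{u,\rho_1\}$ and $\{u,\kappa_1\}$ are double, so the following two distinct placements were chosen:

- the placement in which $A$ omits row $i$ and column $j'$, and $B$ omits row $i+1$ and column $j$;
- the placement in which $A$ omits row $i'$ and column $j$, and $B$ omits row $i$ and column $j+1$.

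In both placements, the row and the column omitted by $B$ have ranks $i$ and $j$ in $A$. Both cubes therefore carry the array obtained from $\mathbf X$ by deleting row $i$ and column $j$. This is a contradiction, because only one placement was chosen for each common subarray. Hence $\mathcal G=\emptyset$. ∎
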